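\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Minimal Controllability of Threshold Boolean Networks With Activators and Inhibitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a threshold Boolean network (BN), each node is activated by some of its inputs and inhibited by others. We determine the degrees $d$ for which some $d$-regular threshold BNs with weights $\pm1$ can be controlled through a vanishing fraction of their $n$ nodes. They are exactly $1$, $3$, $5$ and $7$, and in these degrees there are arbitrarily large examples with one control node. For every other $d$, weights $\pm1$, in-degree $d$ and out-degree at most $D$ force at least $cn/D$ control nodes, where $c>0$ is absolute. We also prove a spectral lower bound for real weights, valid when no weight dominates its node. It implies that a majority BN of odd degree $d\ge3$ needs $c(\varepsilon)n$ control nodes, independently of $d$, provided that the singular values of its regular dependency graph sum to at least $\varepsilon n\sqrt d$. This condition holds for graphs without $4$-cycles and, with high probability, for random regular graphs with $d\le n/2$.
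\end{abstract}

\section{Introduction}

Boolean networks (BNs) go back to Kauffman's work on gene regulation \cite{Kauffman}. Many concrete models, such as the yeast cell-cycle network \cite{Li}, use threshold rules in which an activator has weight $+1$ and an inhibitor has weight $-1$. To intervene in such a system, one would like to act on few nodes and still be able to reach every state.

Finding the fewest such nodes is the minimal controllability problem. Weiss et al.\ treated it for conjunctive BNs \cite{Weiss}. Fok, Sun, Akutsu and Ching began its study for threshold BNs \cite{FSAC}. They constructed $(2k+1)$-regular majority BNs in which the fraction of control nodes tends to $k/(2k+2)$. For each $k\ge3$ they also found a threshold rule, with coefficients of both signs, for which $k$ nodes control arbitrarily large $k$-regular BNs. Fok, Wong and Ching then related controllability to surjectivity, and deduced that every $(2k+1)$-regular majority BN needs at least of the order of $n/k^3$ control nodes \cite{FWC}. Casadei et al.\ bounded the image of a regular BN with a biased rule by an entropy argument \cite{Casadei}, which does not cover balanced rules such as majority.

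These works suggest two questions. First, the bound in \cite{FWC} rests on the positive correlation of two majority functions that share an input. Inhibitors can cancel this correlation. Does a linear lower bound survive? Second, the bound decays with the degree, while the constructions do not improve with it. Is the decay real?

This paper makes three contributions. Firstly, we answer the first question for weights $\pm1$ and a common in-degree $d$. For $d\in\{1,3,5,7\}$, there are arbitrarily large $d$-regular BNs with one control node (Theorem \ref{thm:one}). For every other $d$, and for arbitrary signs and thresholds, at least $cn/D$ control nodes are needed, where $D$ bounds the out-degrees and $c>0$ is absolute (Theorem \ref{thm:main}). The order $n/D$ is attained for each fixed odd $d\ge9$.

Secondly, we prove a lower bound for real weights in terms of the singular values of the weight matrix (Theorem \ref{thm:spectral}). It assumes that each weight is small compared with the norm of its row. It remains valid when only a positive fraction of the nodes follow threshold rules and the others follow arbitrary rules.

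Thirdly, we answer the second question for regular graphs whose singular values sum to at least $\varepsilon n\sqrt d$; the largest possible sum is $n\sqrt d$. On these graphs a majority BN of odd degree $d\ge3$ needs $c(\varepsilon)n$ control nodes, however large $d$ is (Theorem \ref{thm:free}). We do not settle the second question for the remaining graphs, and we do not compute numerical values of the constants.

Section \ref{sec:prelim} fixes the model and proves a coupling lemma. Section \ref{sec:upper} gives the constructions. Section \ref{sec:indep} limits the number of independent majority functions of arity at least $9$, and Section \ref{sec:spectral} proves the spectral bound. Section \ref{sec:lower} combines the two, and Section \ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

We write states as $\pm1$. An $n$-node BN is a map $F=(f_1,\dots,f_n):\{\pm1\}^n\to\{\pm1\}^n$. Given a set $U$ of control nodes, it evolves by
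\[
x_k(t+1)=f_k(x(t))\quad(k\notin U),\qquad x_k(t+1)=u_k(t)f_k(x(t))\quad(k\in U),
\]
where the signals $u_k(t)\in\{\pm1\}$ are chosen freely. This is the model of \cite{FSAC,FWC} in multiplicative notation. We say that $U$ \emph{controls} the BN if every state can be driven to every other state. As in those papers, a \emph{general lower bound} on $|U|$ holds for all BNs of a class, and a \emph{best-case upper bound} is attained by some of them.

\begin{definition}
Node $k$ is a \emph{threshold node} if $f_k(x)=\sgn(\ip{a_k}{x}-\theta_k)$ for some $a_k\in\mathbb R^n$ and $\theta_k\in\mathbb R$, where $\sgn 0=1$. The vectors $a_k$ are the rows of the \emph{weight matrix} $A$. The in-degree and out-degree of a node are the numbers of non-zero entries in its row and its column. The BN is \emph{$d$-regular} if all these degrees equal $d$.
\end{definition}

\begin{definition}
A \emph{signed BN} consists of threshold nodes with weights in $\{0,\pm1\}$ and arbitrary thresholds. It is a \emph{signed majority BN} if all in-degrees are odd and all thresholds are $0$. It is a \emph{majority BN} if, in addition, no weight is negative.
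\end{definition}

Functions act on vectors coordinatewise. We write $\one$ for the all-ones vector, $\one_G$ for the indicator of a set $G$, and $e_i$ for a standard unit vector. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $s_1\ge s_2\ge\cdots$ are the singular values, padded with zeros. A sum of $d$ independent uniform signs is denoted by $S_d$.

Controllability enters our lower bounds only through the following consequence of \cite[Theorem 4.3]{FWC}.

\begin{lemma}\label{lem:image}
If $U$ controls the BN, then $F$ is injective on some set of at least $2^{n-|U|}$ states.
\end{lemma}

\begin{proof}
Every state is reached from another state, and the signals in the last step act only on $U$. Hence $(f_k)_{k\notin U}$ is surjective. Choose one preimage of each of its values.
\end{proof}

The next lemma uses Marton's sequential coupling \cite{Marton}.

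\begin{lemma}\label{lem:couple}
Let $F$ be injective on a set $S$ with $|S|\ge2^{n-h}$. There are jointly distributed random vectors $X'\in S$ and $X,Y$, with each of $X,Y$ uniform on $\{\pm1\}^n$, such that
\begin{equation}\label{eq:couple1}
\sum_j\Pr(X_j\ne X'_j)^2\le h,\qquad \sum_k\Pr(Y_k\ne f_k(X'))\le\sqrt{nh},
\end{equation}
and such that every matrix $C$ with $n$ columns satisfies
\begin{equation}\label{eq:couple2}
\E\|C(X'-X)\|^2\le4\|C\|^2h+8\|C\|\,\|C\|_F\sqrt h .
\end{equation}
\end{lemma}

\begin{proof}
Let $X'$ be uniform on $S$ and put $\mu_j=\E[X'_j\mid X'_1,\dots,X'_{j-1}]$. The chain rule for relative entropy and Pinsker's inequality give $\E\|\mu\|^2\le2h\ln2\le2h$. Generate the pairs $(X'_j,X_j)$ in order, so that given the past, $X_j$ is uniform and differs from $X'_j$ with probability $|\mu_j|/2$. Then $p_j=\Pr(X_j\ne X'_j)$ satisfies $\sum_jp_j^2\le h$.

Write $X'-X=\mu+\zeta$. The $\zeta_j$ are martingale differences with $\E\zeta_j^2\le4p_j$. If $c_j$ are the columns of $C$, then
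\[
\E\|C\zeta\|^2\le4\sum_j\|c_j\|^2p_j\le4\|C\|\,\|C\|_F\sqrt h .
\]
Together with $\E\|C\mu\|^2\le2\|C\|^2h$, this gives \eqref{eq:couple2}. Finally, $F(X')$ is uniform on a set of size $|S|$. Couple it to a uniform $Y$ in the same way and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Best-Case Upper Bounds}\label{sec:upper}

A \emph{conference matrix} of order $d+1$ has zero diagonal, entries $\pm1$ elsewhere, and satisfies $CC^T=C^TC=dI$. Paley's construction provides one for $d=3,5,7$. The following lemma is due to Nikonov and Litvinenko \cite{NL}. We include a proof.

\begin{lemma}\label{lem:conf}
If $C$ is a conference matrix of order $4$, $6$ or $8$, then $x\mapsto\sgn(Cx)$ is a bijection of the cube, with inverse $y\mapsto\sgn(C^Ty)$.
\end{lemma}

\begin{proof}
Let $a_k$ and $c_k$ be the rows and columns of $C$. We claim that each $x$ has $|\ip{a_k}{x}|\ge d-2$ for some $k$. The entries of $Cx$ are odd and $\|Cx\|^2=d(d+1)$, which settles $d=3,5$. For $d=7$, each of the $8$ rows serves $32$ of the $256$ vectors. No vector is served by two rows, because $\|a_k\pm a_l\|_1=8<10$.

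Put $y=\sgn(Cx)$. After replacing $x$ by $-x$ if necessary, one of two cases holds, with $\xi=\pm1$. If $x=a_k+\xi e_k$, then $y=e_k+\xi c_k$ and $C^Ty=a_k+\xi de_k$. If $x=a_k+\xi e_k-2C_{ki}e_i$ with $i\ne k$, then $Cx=de_k+\xi c_k-2C_{ki}c_i$, so
\[
y=-C_{ki}c_i+2e_k+\xi C_{ik}e_i,\qquad C^Ty=-dC_{ki}e_i+2a_k+\xi C_{ik}a_i .
\]
In both cases $\sgn(C^Ty)=x$.
\end{proof}

\begin{theorem}\label{thm:one}
Let $d\in\{1,3,5,7\}$, $s\ge1$ and $n=2s(d+1)$. There is a $d$-regular signed majority BN with $n$ nodes that is controlled by one node.
\end{theorem}

\begin{proof}
For $d=1$ take a directed cycle. Otherwise we use a cyclically partite BN in the sense of \cite{FWC}, with layers $V_0,\dots,V_{2s-1}$ of $d+1$ nodes each. The weights from $V_i$ to $V_{i+1}$ are $C$ for even $i$ and $C^T$ for odd $i$. The last block, from $V_{2s-1}$ to $V_0$, is changed to $PC^T$, where $P$ is the cyclic shift. Control the first node of $V_0$.

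The contents of the layers travel around the ring without interacting. By Lemma \ref{lem:conf}, a full turn starting at $V_0$ applies $P$. In $n$ steps each content enters $V_0$ exactly $d+1$ times, and at each entry its first coordinate can be set freely. It can therefore be given any value at its last entry. The remaining steps apply a fixed bijection to it, so every target is reached at time $n$.
\end{proof}

\begin{proposition}\label{prop:sharp}
Let $d\ge3$ be odd and $D\ge d$. There are arbitrarily large majority BNs with in-degree $d$ and out-degree at most $D$ that are controlled by at most $dn/D$ nodes.
\end{proposition}

\begin{proof}
Split a directed cycle of length $qD$ into $q$ groups of $D$ nodes. Give each group $d-1$ new control nodes, which feed all nodes of the group and read $d$ of them. Also control one node of the cycle. While half of the new nodes of each group are held at $1$ and half at $-1$, the cycle is a shift register. Load it with its target, and set the new nodes to their targets in the last step. This uses $q(d-1)+1\le dn/D$ control nodes.
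\end{proof}

\section{Independence of Signed Majority Functions}\label{sec:indep}

In this section $d$ is odd. A \emph{gate} is a function $\sgn\ip{a}{x}$, where $a\in\{0,\pm1\}^n$ has exactly $d$ non-zero entries and $x$ is uniform on the cube. Let $\pi(a)$ be the product of these entries. We prove two lemmas and then the key theorem. The first lemma extends \cite[Lemmas 5.3 and 5.4]{FWC} to signed weights.

\begin{lemma}\label{lem:pair}
Suppose that the gates with weights $a,a'$ are uncorrelated. Then $\ip{a}{a'}=0$ if their supports differ, and $\ip{a}{a'}=-\pi(a)\pi(a')$ if their supports are equal.
\end{lemma}

\begin{proof}
Let $\rho(v,w)$ be the correlation when the weights agree on $v$ common inputs and disagree on $w$. Negating one gate gives $\rho(v,w)=-\rho(w,v)$, so $\rho(w,w)=0$. Merging a private input of each gate into one agreeing input has an effect only when both remaining sums vanish. Thus, for $v+w<d$,
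\[
\rho(v+1,w)-\rho(v,w)=\Pr(p+q+r=0=p-q+r'),
\]
where $p,q,r,r'$ are independent copies of $S_v$, $S_w$, $S_{d-1-v-w}$, $S_{d-1-v-w}$.

For $v>w$ we get $\rho(v,w)\ge\rho(w+1,w)$. The latter is positive if $w$ is even (take $p=q=r=r'=0$). It is also positive if $w$ is odd and $d>2w+1$ (take $p=q=1$, $r=-2$, $r'=0$). So zero correlation leaves two options. Either $v=w$, and the supports differ because $d$ is odd. Or $v+w=d$, $|v-w|=1$ and $\min(v,w)$ is odd, in which case $v-w=-(-1)^w=-\pi(a)\pi(a')$.
\end{proof}

The second lemma is a local form of the observation in \cite{NL} that the inverse is given by the transposed matrix.

\begin{lemma}\label{lem:common}
Let $y_k=\sgn\ip{a_k}{x}$, $k\in N$, be independent gates that all read $x_j$. Then $|N|\le d$. If $|N|=d$, then $x_j=\sgn\sum_{k\in N}a_{kj}y_k$ for every $x$.
\end{lemma}

\begin{proof}
By symmetry, $\E[x_ja_{kj}y_k]=\E|S_d|/d$. Hence
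\[
\frac{|N|}{d}\,\E|S_d|=\E\Big[x_j\sum_ka_{kj}y_k\Big]\le\E\Big|\sum_ka_{kj}y_k\Big|=\E|S_{|N|}| .
\]
This is false for $|N|=d+1$, since $\E|S_{d+1}|=\E|S_d|$ for odd $d$. For $|N|=d$ equality holds, which gives the second claim.
\end{proof}

\begin{theorem}\label{thm:indep}
Let $d\ge9$ be odd. Suppose that $m$ gates on $n$ inputs are $d^3$-wise independent, meaning that any $d^3$ or fewer of them are independent. Then $m\le(1-d^{-3})n$.
\end{theorem}

\begin{proof}
Suppose that $d^3(n-m)<n$. Let $C$ be the weight matrix, with rows $a_k$ and columns $c_i$, and let $y=\sgn(Cx)$. By Lemma \ref{lem:common}, each input feeds at most $d$ gates. Call it \emph{full} if it feeds exactly $d$. At most $d(n-m)$ inputs are not full, and each of them equals or shares a gate with at most $d^2$ inputs. So there is a full input $j$ that shares gates only with full inputs.

Let $N$ be the set of gates fed by $j$, let $\mathcal I$ be the set of their inputs, and let $R$ be the set of gates fed by $\mathcal I$. Since $|R|\le d^3$, the vector $y_R$ is uniform, and in particular takes every value. By Lemma \ref{lem:common},
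\begin{equation}\label{eq:inverse}
x_i=\sgn\ip{c_i}{y}\qquad(i\in\mathcal I).
\end{equation}
The $x_i$ are thus independent gates on the uniform input $y_R$. Hence Lemma \ref{lem:pair} applies to the columns in $\mathcal I$ as well as to the rows in $N$. We may negate inputs and gates freely, and we arrange that $c_j=\one_N$.

Let $A$ be the $N\times\mathcal I$ submatrix of $C$. Group its rows into classes with equal supports. By Lemma \ref{lem:pair}, $AA^T$ is block diagonal, and a class of size $r$ has the block
\begin{equation}\label{eq:block}
(d+1)I-\pi\pi^T,\qquad \pi=(\pi(a_k))_k .
\end{equation}
Its only eigenvalue other than $d+1$ is $d+1-r$, with eigenspace spanned by $\pi$. Let $T$ be the set of inputs that feed exactly the gates in $N$, and let $t=|T|$. Then $1\le t\le d$.

\medskip\noindent\textbf{Case 1: $t\ge2$.}
Negate inputs so that $\pi(c_i)=1$ for all $i\in T$. Lemma \ref{lem:pair} gives $A^Tc_i=(d+1)e_i-\one_T$ for $i\in T$. Put $\sigma=A\one_T$ and $\lambda=d+1-t$. Then
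\[
A^T\sigma=\lambda\one_T,\qquad\|\sigma\|^2=\lambda t,\qquad AA^T\sigma=\lambda\sigma .
\]
By \eqref{eq:block}, if $\sigma_k\ne0$ then the class of $k$ has size $t$, and $|\sigma|$ is constant on it. Hence $|\sigma_k|\le\sqrt\lambda$ for all $k$.

\emph{Suppose that $t<d$}, so that $\lambda\ge2$. The vectors $b_i=c_i+\sigma/\lambda$, $i\in T$, satisfy $A^Tb_i=(d+1)e_i$, and all entries of $b_j$ are positive. Choose $x$ with $y_N=\one$. Then $Ax\ge\one=c_j$ entrywise, while
\[
\ip{b_j}{Ax}=(d+1)x_j\le d+1=\ip{b_j}{c_j}.
\]
So $Ax=c_j$. For $i\in T\setminus\{j\}$ this gives $(d+1)x_i=\ip{b_i}{c_j}=0$, which is impossible.

\emph{Suppose that $t=d$}. Then $\mathcal I=T$, $\lambda=1$, and $\sigma$ has entries $\pm1$. Negate gates so that $\sigma=-\one$. Now $A\one=A^T\one=-\one$. Adding a coordinate $0$, we obtain an orthogonal basis of $\mathbb R^{d+1}$ consisting of $h_0=\one$ and $h_i=(1,c_i)$, $i\in T$. For $B\subseteq T$, the input $x=\one-2\cdot\one_B$ has an output $y$ with
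\[
(-1,y)=\tilde y:=-\sgn\Big(h_0+2\sum_{i\in B}h_i\Big).
\]
So \eqref{eq:inverse} gives
\begin{equation}\label{eq:had}
\ip{h_l}{\tilde y}=\ip{c_l}{y}-1\ge0\qquad(l\in T\setminus B).
\end{equation}
For $B=\{i,i'\}$ we have $2\tilde y=h_ih_{i'}-h_0-h_i-h_{i'}$, with the coordinatewise product. This product is orthogonal to $h_0,h_i,h_{i'}$, and by \eqref{eq:had} its other coefficients in the basis are non-negative. The coefficients sum to $1$ (look at coordinate $0$), and so do their squares. Thus $h_ih_{i'}$ is itself a basis vector.

The basis is therefore an elementary abelian $2$-group of order $d+1\ge10$. Let $B$ index four independent elements and let $h_l$ be their product. The four vectors take each of the $16$ sign patterns equally often, so
\[
\ip{h_l}{\tilde y}=-\tfrac{d+1}{16}(1-4+6+4-1)<0 .
\]
This contradicts \eqref{eq:had}.

\medskip\noindent\textbf{Case 2: $t=1$.}
Write $A=(\one\ \ Q)$, where the first column belongs to $j$, and let $q_i$ be the columns of $Q$. Lemma \ref{lem:pair} gives $Q^T\one=0$, so $AA^T\one=d\one$. By \eqref{eq:block} all classes have size $1$, and hence $QQ^T=dI-\one\one^T$.

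Let $z=x_{\mathcal I\setminus\{j\}}$ and $v=Qz$. The entries of $v$ are even and sum to zero, and $y_N=\sgn(x_j\one+v)$. Since $x_j$ is a function of $y_N$,
\begin{equation}\label{eq:zero}
\text{$Qz$ has a zero entry for every sign vector $z$.}
\end{equation}
Moreover, $y_N=\one$ if and only if $x_j=1$ and $v=0$. Thus $\Pr(Qz=0)=2^{1-d}$.

As $Q$ has rank $d-1$, this is the equality case of Odlyzko's bound on the number of sign vectors in a subspace \cite{Odlyzko}. On $\ker Q$, some $d-1$ coordinates are linear forms in the remaining free coordinates. Equality means that these forms equal $\pm1$ for every choice of signs of the free coordinates. Each form is then plus or minus a single free coordinate. After negating inputs, $\mathcal I\setminus\{j\}$ is partitioned into \emph{groups} $G$ such that the vectors $\one_G$ span $\ker Q$. Consequently
\begin{equation}\label{eq:groups}
Q^TQ=d(I-\Pi),\qquad\sum_G(|G|-1)=d-1,
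\end{equation}
where $\Pi$ averages over each group.

Put $h_G=d/|G|$. For $i\in G$, the non-zero vector $q_i$ has $d-h_G$ non-zero entries. So $h_G$ and $|G|$ are odd integers, $|G|\ge3$, and $i$ feeds $h_G$ gates outside $N$. A row of $Q$ sums to zero on each group, so it has a zero in each group. It has $d-1$ non-zero entries, so by \eqref{eq:groups} it has exactly one zero in each group.

Let $\omega_i=\sum_{k\notin N}C_{ki}y_k$. When $y_N=\one$, we have $z_i=\sgn\omega_i$ by \eqref{eq:inverse}, and $z$ is constant on groups. This holds for every value of $y_{R\setminus N}$. A signed majority function determines its weights, so $\omega_i$ is the same linear form $\omega_G$ for all $i\in G$. It is distributed as $S_{h_G}$, and for every $y_R$,
\begin{equation}\label{eq:z}
z_i=\sgn(\omega_G+\ip{q_i}{y_N})\qquad(i\in G).
\end{equation}

\smallskip\noindent\emph{Case 2a: there are several groups.}
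Then every $h_G\ge3$. Fix $k\in N$ and take $y_N=\one-2e_k$, so that $x_j=1$. Call $G$ \emph{active} if $|\omega_G|=1$. By \eqref{eq:z}, $z$ is constant on an inactive group. On an active group $z_i=-Q_{ki}$, except at the index $i_G$ with $Q_{ki_G}=0$, where $z_{i_G}=\omega_G$. Hence $v_k=-w$, where $w$ is the sum of $|G|-1$ over the active groups. Since $y_N=\one-2e_k$, we have $w>0$, and the other entries of $v$ are non-negative with sum $w$.

For an active group, \eqref{eq:groups} gives $\ip{q_{i_G}}{v}=(d-h_G)\omega_G$. As $Q_{ki_G}=0$, this has absolute value at most $w$. So $\delta=d-1-w$, which is the sum of $|G|-1$ over the inactive groups, satisfies
\begin{equation}\label{eq:delta}
\delta\le h_G-1\le d/3-1\qquad\text{for every active $G$.}
\end{equation}
Now let $y_{R\setminus N}$ be uniform. A group is inactive with probability $1/4$ if $h_G=3$, and with probability at least $3/8$ if $h_G\ge5$. If no group has $h_G=3$, then $\E\delta\ge3(d-1)/8>d/3-1$, contrary to \eqref{eq:delta}. So some group has $h_G=3$, and \eqref{eq:delta} gives
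\[
\frac{d-1}4\le\E\delta\le\frac34\cdot2+\frac14\Big(\frac d3-1\Big).
\]
This forces $d=9$. There are then four groups of size $3$, with $\delta\le2$ and $\E\delta=2$. So exactly three groups are active, $w=6$, and $\|v\|^2=9\cdot3\cdot(3-\frac13)=72$ by \eqref{eq:groups}. It follows that $v=6(e_l-e_k)$ for some $l$.

Exchange two unequal entries $z_i,z_{i'}$ of an active group. This adds $\pm2(q_i-q_{i'})$ to $v$. On this group every row of $Q$ is a permutation of $(1,-1,0)$, so no entry of $q_i-q_{i'}$ is divisible by $3$. The new vector has no zero entry, contradicting \eqref{eq:zero}.

\smallskip\noindent\emph{Case 2b: there is one group.}
Now $Q$ is a $d\times d$ matrix with one zero in each row and column, and we place the zeros on the diagonal. We have $Q\one=Q^T\one=0$ and $QQ^T=Q^TQ=dI-\one\one^T$, and $\omega=\omega_G$ takes both values $\pm1$. Let $p_1,p_2$ be the first two rows of $Q$, and take $y_N=\one-2e_1-2e_2$, so that $x_j=1$. By \eqref{eq:z}, $z=\bar z+\omega\one_B$, where
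\[
\bar z=-\tfrac12(p_1+p_2+Q_{21}e_1+Q_{12}e_2),\qquad B=\{i\ge3:Q_{1i}=-Q_{2i}\}.
\]
Since $\ip{p_1}{p_2}=-1$, we have $|B|=(d-1)/2$, and so $\|Q\one_B\|^2=d|B|-|B|^2=(d^2-1)/4$.

For $l\ge3$ we have $(Qz)_l\ge0$ for both values of $\omega$. Therefore
\[
|(Q\one_B)_l|\le(Q\bar z)_l=1-\tau_l,\qquad\tau_l:=\tfrac12(Q_{21}Q_{l1}+Q_{12}Q_{l2}).
\]
The column relations give $\sum_{l\ge3}\tau_l=-1$ and $\sum_{l\ge3}\tau_l^2=(d-2-Q_{12}Q_{21})/2\le(d-1)/2$. Also
\[
(Q\one_B)_1=-(Q\one_B)_2=\tfrac12\sum_{i\ge3}(Q_{1i}-Q_{2i})=\tfrac12(Q_{21}-Q_{12}),
\]
which has absolute value at most $1$. Summing the squares of all entries,
\[
\frac{d^2-1}4\le2+(d-2)+2+\frac{d-1}2=\frac{3(d+1)}2 .
\]
Thus $d\le7$, which is the final contradiction.
\end{proof}

\begin{remark}
Taking $m=n$ shows that the list of orders in Lemma \ref{lem:conf} has no continuation. It also shows that, for odd $d\ge9$, no $d\times d$ matrix with entries $\pm1$ defines a bijection. Mertens found one for $d=7$ while computing the VC dimension of the Ising perceptron \cite{Mertens}.
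\end{remark}

\section{A Spectral Lower Bound for Real Weights}\label{sec:spectral}

Section \ref{sec:indep} uses exact independence, so it gives no uniform control as $d$ grows. Here we show that threshold functions with small weights cannot even be close to independent. The idea comes from Cram\'er's theorem that a Gaussian variable has no non-Gaussian independent summand \cite{Cramer}. A weighted sum of independent outputs would be nearly Gaussian, yet a suitable sum contains one input as a nearly independent two-valued summand.

For a function $H$ on the cube, let $\partial_iH$ be half the difference of its values at $x_i=1$ and $x_i=-1$. We use two standard facts \cite{ODonnell}. The Poincar\'e inequality states that $\operatorname{Var}H\le\sum_i\E(\partial_iH)^2$. The Berry--Esseen theorem implies that, if $\|a\|=1$ and $\|a\|_\infty\le\eta$, then $\ip aX$ is within $O(\eta)$ of a standard Gaussian in Kolmogorov distance. The symbols $o(\cdot)$ below refer to a sequence of instances.

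\begin{lemma}\label{lem:cramer}
Fix $\beta>0$. Consider a sequence of $m\times n$ matrices $C$ with $\beta n\le m\le n$, rows of norm $1$, and $\eta=\max|C_{kj}|\to0$. There are no thresholds $\theta$ and jointly distributed $X,Y$, uniform on $\{\pm1\}^n$ and $\{\pm1\}^m$ respectively, such that
\[
\sum_k\Pr\big(Y_k\ne\sgn((CX)_k-\theta_k)\big)=o(n).
\]
\end{lemma}

\begin{proof}
Suppose that they exist, and put $Z=CX$. The events $Z_k\ge\theta_k$ and $Z_k\ge0$ are nested. The second has probability $\frac12+O(\eta)$, and the first differs in probability from $\frac12$ by at most the $k$-th summand above. So we may assume that $\theta=0$.

Fix a small $\tau>0$. Let $\psi(z)=\tanh(z/\tau)$, $g=\psi(Z)$ and $\kappa=\E\psi'(\Gamma)$, where $\Gamma$ is a standard Gaussian. Then $\kappa\to\sqrt{2/\pi}$ as $\tau\to0$. By the Berry--Esseen theorem, $\E\psi'(Z_k)=\kappa+o(1)$ uniformly in $k$, and
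\begin{equation}\label{eq:Yg}
\E\|Y-g\|^2\le(O(\tau)+o(1))\,n .
\end{equation}
Taylor's formula gives, for $\phi=\psi$ and $\phi=\psi'$,
\begin{equation}\label{eq:taylor}
\partial_i\phi(Z_k)=C_{ki}\phi'(Z_k)+O_\tau(C_{ki}^2).
\end{equation}

\emph{Step 1: $C$ is close to a matrix of bounded norm.} Let $B=\sqrt{\pi/2}\;\E[YX^T]$. Since $X$ and $Y$ have identity covariance matrices, $\|B\|^2\le\pi/2<2$. By \eqref{eq:taylor}, $\E[g_kX_i]=\E\partial_ig_k=C_{ki}(\kappa+o(1))$. Bessel's inequality and \eqref{eq:Yg} now give $\|\E[YX^T]-\kappa C\|_F^2\le(O(\tau)+o(1))n$. As $B$ does not depend on $\tau$, the matrix $\Delta=C-B$ satisfies $\|\Delta\|_F^2=o(n)$.

\emph{Step 2: choice of an input.} Let $W=C^TY$ and $V=B^Tg$. Then $W-V=\Delta^TY+B^T(Y-g)$, so $\E\|W-V\|^2\le(O(\tau)+o(1))n$. Write $b_j,c_j$ for the columns of $B,C$, and $\Delta_k$ for the rows of $\Delta$. The numbers $\|b_j\|^2$ are at most $2$ and sum to at least $\beta n-o(n)$. Hence at least $\beta n/5$ of them are at least $\beta/2$. By Markov's inequality, one such $j$ satisfies
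\begin{equation}\label{eq:goodj}
\|c_j-b_j\|=o(1),\qquad\sum_kC_{kj}^2\|\Delta_k\|^2=o(1),\qquad\E(W_j-V_j)^2\le O(\tau/\beta)+o(1).
\end{equation}
For the middle estimate, note that the sum of its left side over all $j$ is $\|\Delta\|_F^2$. Put $p_k=C_{kj}^2$ and $\sigma^2=\sum_kp_k$. Eventually $\beta/3\le\sigma^2\le3$.

\emph{Step 3: $\partial_jV_j$ is nearly constant.} By \eqref{eq:taylor} and \eqref{eq:goodj}, uniformly on the cube,
\[
\partial_jV_j=H+o(1),\qquad H:=\sum_kp_k\psi'(Z_k).
\]
We have $\E H=\kappa\sigma^2+o(1)$. By \eqref{eq:taylor} again, the vector $(\partial_iH)_i$ equals $C^Tw$, where $w_k=p_k\psi''(Z_k)$, plus an error of norm
\[
O_\tau\Big(\sum_kp_k\Big(\sum_iC_{ki}^4\Big)^{1/2}\Big)=O_\tau(\eta).
\]
Moreover $\|w\|=O_\tau(\eta)$. So, by the Cauchy--Schwarz inequality and \eqref{eq:goodj},
\[
\|C^Tw\|\le\|B\|\,\|w\|+O_\tau\Big(\sum_kp_k\|\Delta_k\|\Big)=o(1).
\]
The Poincar\'e inequality gives $\operatorname{Var}H=o(1)$. Thus $\partial_jV_j=\kappa\sigma^2+o(1)$ in $L^2$.

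\emph{Step 4: the contradiction.} Write $V_j=X_j\partial_jV_j+V'$, where $V'$ is independent of $X_j$. Let $t=\pi/(2\kappa\sigma^2)$. For small $\tau$ we have $\kappa\ge1/2$, so $t\le\pi/\sigma^2\le3\pi/\beta$. Step 3 yields
\[
\E e^{itV_j}=\cos(\pi/2)\,\E e^{itV'}+o(1)=o(1).
\]
On the other hand, $Y$ is uniform, so
\[
\E e^{itW_j}=\prod_k\cos(tC_{kj})=e^{-t^2\sigma^2/2}+o(1)\ge e^{-15/\beta}+o(1).
\]
By \eqref{eq:goodj}, the two expectations differ by at most $O(\tau^{1/2}\beta^{-3/2})+o(1)$. This is false once $\tau$ is small enough in terms of $\beta$.
\end{proof}

\begin{theorem}\label{thm:spectral}
For every $\alpha\in(0,1]$ there is $c=c(\alpha)>0$ with the following property. Let $U$ control an $n$-node BN. Let $A$ be the weight matrix of some of its threshold nodes; the other nodes may follow arbitrary rules. Suppose that the rows of $A$ have norm at most $1$ and that its entries have absolute value at most $c$. Then for every integer $r\ge|U|$,
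\[
\sum_{i>r}s_i(A)^2\ge\alpha n\quad\Longrightarrow\quad r\,s_{r+1}(A)^2\ge cn .
\]
\end{theorem}

\begin{proof}
Otherwise there is a sequence of instances with $\eta=\max|A_{kj}|\to0$, $\sum_{i>r}s_i^2\ge\alpha n$ and $rs_{r+1}^2=o(n)$. Note that $s_{r+1}^2\ge\alpha$. Choose $\gamma\in(0,1)$ tending to $0$ so slowly that
\begin{equation}\label{eq:gamma}
\gamma^{-2}rs_{r+1}^2=o(n).
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of the first $r$ right singular vectors $v_1,\dots,v_r$. Put $L=A\Pi$ and $C_0=A-L$. Then $\|C_0\|=s_{r+1}$, $\|C_0\|_F^2\ge\alpha n$, and the rows of $C_0$ have norm at most $1$.

\emph{Step 1: making $Lx$ nearly constant.} We find a set $S$ on which $F$ is injective, with $|S|\ge2^{n-h}$ for $h=r\log_2(68/\gamma)$, such that
\begin{equation}\label{eq:L}
\|Lx-Lx_0\|^2\le\gamma^2n\qquad(x,x_0\in S).
\end{equation}
Let $S_0$ be the set from Lemma \ref{lem:image}, so $|S_0|\ge2^{n-r}$. If $r=0$, take $S=S_0$. Otherwise put $\xi(x)=(\ip{v_i}{x})_{i\le r}$. For uniform $X$ and an independent standard Gaussian $\Gamma\in\mathbb R^r$,
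\[
\E e^{\|\xi(X)\|^2/4}=\E e^{\ip{\Gamma}{\xi(X)}/\sqrt2}\le\E e^{\|\Gamma\|^2/4}=2^{r/2}.
\]
So $\Pr(\|\xi(X)\|^2>8r)\le2^{r/2}e^{-2r}\le2^{-r-1}$, and at least half of $S_0$ has $\|\xi\|^2\le8r$.

Tile $\mathbb R^r$ by cubes of side $\gamma$. Those that meet this ball lie in the ball of radius $4\sqrt r$, whose volume is at most $17^r$. There are therefore at most $(17/\gamma)^r$ of them. Let $S$ be the part of $S_0$ that $\xi$ maps into the most popular one. It has the required size, and \eqref{eq:L} holds because $\sum_is_i^2\le n$.

\emph{Step 2: making the remaining weights small.} Let $J=\{j:\Pi_{jj}>\gamma^2\}$, so $|J|\le r/\gamma^2$. For $j\notin J$ we have $|L_{kj}|\le\|\Pi e_j\|\le\gamma$. Let $C$ be $C_0$ with the columns in $J$ replaced by zero. Its entries are at most $\eta+\gamma$ in absolute value, and $\|C_0-C\|_F^2\le|J|s_{r+1}^2=o(n)$ by \eqref{eq:gamma}.

\emph{Step 3: coupling.} Apply Lemma \ref{lem:couple} to $S$, and fix $x_0\in S$. By \eqref{eq:gamma}, both $h$ and $\|C_0\|^2h$ are $o(n)$. We have
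\[
AX'-Lx_0-CX=L(X'-x_0)+C_0(X'-X)+(C_0-C)X .
\]
By \eqref{eq:L}, \eqref{eq:couple2} and Step 2, the expected squared norm of this vector is $o(n)$.

At least $\alpha n/2$ rows of $C$ have squared norm at least $\alpha/4$. Keep these and rescale them to unit vectors $\hat a_k$, whose entries still tend to $0$. For these nodes,
\[
f_k(X')=\sgn(\ip{\hat a_k}{X}-\theta'_k+\epsilon_k),\qquad\sum_k\E\epsilon_k^2=o(n),
\]
with constants $\theta'_k$. For each fixed $\tau>0$, the Berry--Esseen theorem shows that deleting $\epsilon_k$ changes this sign with probability at most $\E\epsilon_k^2/\tau^2+\tau+o(1)$. Together with \eqref{eq:couple1}, this gives
\[
\sum_k\Pr\big(Y_k\ne\sgn(\ip{\hat a_k}{X}-\theta'_k)\big)=o(n),
\]
contrary to Lemma \ref{lem:cramer} with $\beta=\alpha/2$.
\end{proof}

\begin{corollary}\label{cor:D}
There is an absolute constant $c>0$ with the following property. Suppose that every node is a threshold node with $\|a_k\|=1$ and $\|a_k\|_\infty\le c$, and that all out-degrees are at most $D$. If $U$ controls the BN, then $|U|\ge cn/\|A\|^2\ge cn/D$.
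\end{corollary}

\begin{proof}
We have $\sum_is_i^2=n$. If $|U|\,\|A\|^2<n/2$, apply Theorem \ref{thm:spectral} with $\alpha=1/2$ and $r=|U|$. The inequality $\|A\|^2\le D$ follows from the Cauchy--Schwarz inequality in each row.
\end{proof}

\begin{corollary}\label{cor:energy}
For every $\varepsilon\in(0,1]$ there is $c'>0$ with the following property. Let $U$ control an $n$-node BN, and let $A$ be the weight matrix of some of its threshold nodes. If the rows of $A$ have norm at most $1$, its entries have absolute value at most $c'$, and $\sum_is_i(A)\ge\varepsilon n$, then $|U|\ge c'n$.
\end{corollary}

\begin{proof}
Let $\alpha=\varepsilon^2/4$ and $c=c(\alpha)$, and suppose that $|U|\le\alpha n$. For $r\le\alpha n$ we have $\sum_{i\le r}s_i\le\sqrt{rn}\le\varepsilon n/2$, and hence $\sum_{i>r}s_i^2\ge\alpha n$. Theorem \ref{thm:spectral} gives $rs_{r+1}^2\ge cn$ whenever $|U|\le r\le\alpha n$. In particular $|U|\ge1$. Summing over $r$,
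\[
n\ge\sum_is_i^2\ge cn\ln(\alpha n/|U|).
\]
So we may take $c'=\min(c,\alpha e^{-1/c})$.
\end{proof}

\section{General Lower Bounds for Signed BNs}\label{sec:lower}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Consider an $n$-node signed BN in which every in-degree equals $d\ge1$ and every out-degree is at most $D$. Suppose that $d\notin\{1,3,5,7\}$, or that it is a majority BN with $d\ge3$. If $U$ controls the BN, then $|U|\ge cn/D$.
\end{theorem}

\begin{proof}
For $d$ above an absolute constant, divide the weights and thresholds by $\sqrt d$ and apply Corollary \ref{cor:D}. It remains to find a positive constant for each of finitely many $d$.

Fix $d$, and suppose that $|U|D=o(n)$ along a sequence. Apply Lemmas \ref{lem:image} and \ref{lem:couple} with $h=|U|$. If $D_j$ is the out-degree of $j$, then $\sum_jD_j^2\le Ddn$. Put $\delta_k=\Pr(f_k(X)\ne Y_k)$. By \eqref{eq:couple1},
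\[
\sum_k\delta_k\le\sum_jD_j\Pr(X_j\ne X'_j)+\sqrt{nh}\le\sqrt{Ddnh}+\sqrt{nh}=o(n).
\]
Let $\ell=d^3$ and $T=\{k:\delta_k<2^{-d\ell}/\ell\}$, so that $|T|=n-o(n)$. Take $R\subseteq T$ with $|R|\le\ell$. The probability of any value of $(f_k(X))_{k\in R}$ differs from $2^{-|R|}$ by less than $2^{-d\ell}$. Both numbers are multiples of $2^{-d\ell}$, so they are equal. Hence the functions $f_k$, $k\in T$, are exactly balanced and $d^3$-wise independent.

If $d$ is even, no threshold function of $S_d$ is balanced, so $T$ is empty. If $d$ is odd, the balanced ones are the signed majority functions. For $d\ge9$, Theorem \ref{thm:indep} gives $|T|\le(1-d^{-3})n$. In a majority BN with $d\ge3$, Lemma \ref{lem:pair} shows that the nodes of $T$ have disjoint sets of inputs, so $|T|\le n/3$. Each case contradicts $|T|=n-o(n)$.
\end{proof}

Theorems \ref{thm:one} and \ref{thm:main} together give the classification.

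\begin{corollary}
Let $d\ge1$. The infimum of $|U|/n$ over all $d$-regular signed BNs and all sets $U$ that control them is zero if and only if $d\in\{1,3,5,7\}$.
\end{corollary}

Corollary \ref{cor:energy} removes the dependence on the degree under a condition on the sum of the singular values, which for graphs is known as the energy.

\begin{theorem}\label{thm:free}
For every $\varepsilon>0$ there is $c(\varepsilon)>0$ with the following property. Consider an $n$-node $d$-regular signed BN with $d\notin\{1,3,5,7\}$, or a $d$-regular majority BN with $d\ge3$. Suppose that its weight matrix satisfies
\begin{equation}\label{eq:energy}
\sum_is_i(A)\ge\varepsilon n\sqrt d .
\end{equation}
If $U$ controls the BN, then $|U|\ge c(\varepsilon)n$.
\end{theorem}

\begin{proof}
If $d$ is large in terms of $\varepsilon$, apply Corollary \ref{cor:energy} to $A/\sqrt d$. Otherwise apply Theorem \ref{thm:main} with $D=d$.
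\end{proof}

\begin{corollary}
For the two classes of BNs in Theorem \ref{thm:free}, each of the following conditions implies $|U|\ge c_Kn$, where $c_K>0$ depends only on $K$:
\begin{enumerate}
\item any two nodes have at most $K$ common inputs;
\item $d\le n/2$ and $s_2(A)\le K\sqrt d$.
\end{enumerate}
In particular, there is an absolute $c>0$ such that, for odd $d$ with $3\le d\le n/2$, the majority BN on a uniformly random undirected $d$-regular graph needs at least $cn$ control nodes with probability tending to $1$.
\end{corollary}

\begin{proof}
We verify \eqref{eq:energy}, using $\sum_is_i^2=nd$. In the first case, $\sum_is_i^4=\sum_{k,l}\ip{a_k}{a_l}^2\le(1+K)nd^2$, and H\"older's inequality gives $\sum_is_i\ge n\sqrt{d/(1+K)}$. In the second case $s_1\le d$, so $\sum_{i\ge2}s_i^2\ge nd/2$ and $\sum_is_i\ge n\sqrt d/(2K)$. A uniformly random $d$-regular graph with $3\le d\le n/2$ satisfies $s_2\le K\sqrt d$ for an absolute $K$, with probability tending to $1$. This is the theorem of Tikhomirov and Youssef \cite{TY} together with the earlier results for sparse graphs quoted there.
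\end{proof}

The bound of \cite[Corollary 5.8]{FWC} has order $n/d^3$ and needs non-negative weights. Theorem \ref{thm:main} allows inhibitors in every degree where a linear bound is true. For majority BNs that satisfy \eqref{eq:energy} with $\varepsilon$ fixed, Theorem \ref{thm:free} has the optimal order $n$. Corollary \ref{cor:D} also shows that, in large degree, a rule with boundedly many control nodes, such as the one in \cite{FSAC}, must give some input a constant share of the norm of its weights.

\section{Conclusions}\label{sec:concl}

For regular threshold BNs with weights $\pm1$, inhibition can reduce the number of control nodes from linear to one, but only in degrees $3$, $5$ and $7$. In all other degrees above $1$, a linear lower bound holds for every choice of signs and thresholds. Under the energy condition \eqref{eq:energy}, its constant does not depend on the degree.

Two problems remain open. The first is whether a degree-free bound holds for all regular majority BNs. By Theorem \ref{thm:free}, a sequence of counterexamples would have energy $o(n\sqrt d)$. Disjoint unions of cliques are of this kind, and their update maps have images of size $2^{n-o(n)}$ as $d$ grows. A proof must therefore use more of the surjectivity in \cite{FWC} than the count in Lemma \ref{lem:image}. The second problem is to extend the classification to BNs with several in-degrees, and to real weights when some of them are large.

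\begin{thebibliography}{99}
\bibitem{Casadei} R. Casadei, N. Castronuovo, A. Dennunzio and L. Margara, The space complexity of exact universality in Boolean networks, arXiv:2612.32157.
\bibitem{Cramer} H. Cram\'er, \"Uber eine Eigenschaft der normalen Verteilungsfunktion, \emph{Math. Z.} 41 (1936), 405--414.
\bibitem{FSAC} C. H. Fok, L. Sun, T. Akutsu and W.-K. Ching, On the number of control nodes of threshold and XOR Boolean networks, arXiv:2509.16077.
\bibitem{FWC} C. H. Fok, C.-W. Wong and W.-K. Ching, On the minimal controllability of Boolean networks with $k$-regular dependency graphs, arXiv:2611.08101.
\bibitem{Kauffman} S. A. Kauffman, Metabolic stability and epigenesis in randomly constructed genetic nets, \emph{J. Theoret. Biol.} 22 (1969), 437--467.
\bibitem{Li} F. Li, T. Long, Y. Lu, Q. Ouyang and C. Tang, The yeast cell-cycle network is robustly designed, \emph{Proc. Natl. Acad. Sci. USA} 101 (2004), 4781--4786.
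\bibitem{Marton} K. Marton, A simple proof of the blowing-up lemma, \emph{IEEE Trans. Inform. Theory} 32 (1986), 445--446.
\bibitem{Mertens} S. Mertens, On the Vapnik--Chervonenkis dimension of the Ising-perceptron, arXiv:cond-mat/9602107.
\bibitem{NL} V. G. Nikonov and V. S. Litvinenko, About bijectivity of transformations determined by quasi-Hadamard matrixes (in Russian), \emph{Comp. Nanotechnol.} 2016, no.~1, 6--13.
\bibitem{Odlyzko} A. M. Odlyzko, On subspaces spanned by random selections of $\pm1$ vectors, \emph{J. Combin. Theory Ser. A} 47 (1988), 124--133.
\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{TY} K. Tikhomirov and P. Youssef, The spectral gap of dense random regular graphs, \emph{Ann. Probab.} 47 (2019), 362--419.
\bibitem{Weiss} E. Weiss, M. Margaliot and G. Even, Minimal controllability of conjunctive Boolean networks is NP-complete, \emph{Automatica} 92 (2018), 56--62.
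\end{thebibliography}

\end{document}
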